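# ON REPRESENTATIONS OF SPLIT FEASIBILITY PROBLEMS THAT FORCE NORM CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient projection algorithms for the split feasibility problem in Hilbert spaces see each constraint set only through a function that represents it as a sublevel set. Under standard assumptions they converge weakly, but not always in norm. We ask whether norm convergence can be recovered by changing these functions alone. Consider a consistent problem with a separable solution set, represented by nonnegative convex functions that are bounded on bounded sets. We approximate these functions uniformly by convex functions representing the same sets, for which the unmodified algorithm, with ordinary subgradients and the usual stepsizes, converges in norm from every starting point. The new functions depend on the linear operator of the problem, and we prove that in general they must.

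*2020 Mathematics Subject Classification.* 47J25, 90C25.
*Key words and phrases.* Split feasibility problem, zero-convex function, subgradient projection, norm convergence.

## 1. Introduction

The split feasibility problem of Censor and Elfving [9] asks for a point

$$(\mathbf{SFP})\qquad x^*\in C\quad\text{with}\quad Ax^*\in Q.$$

Here $C$ and $Q$ are closed convex subsets of real Hilbert spaces, $A$ is a nonzero bounded linear operator, and a solution is assumed to exist. The basic method is Byrne's CQ-algorithm [7],

$$x_{k+1}=P_C\big(x_k+\gamma A^*(P_Q-I)Ax_k\big),$$

which converges weakly when $0<\gamma<2/\|A\|^2$; see Xu [16].

If $C=\{f\le0\}$ and $Q=\{g\le0\}$ with convex $f$ and $g$, one can project onto half-spaces determined by subgradients instead [16, 17]. Censor and Reem [10] extended subgradient projections to the larger class of zero-convex functions. For such representations, Nimana and Petrot [13] studied the iteration

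$$y_k=x_k-\gamma_k\beta_k\frac{g_+(Ax_k)}{\|d_k\|^2}A^*d_k,\qquad x_{k+1}=y_k-\alpha_k\frac{f_+(y_k)}{\|c_k\|^2}c_k,\tag{1.1}$$

where $d_k$ and $c_k$ are zero-subgradients of $g$ at $Ax_k$ and of $f$ at $y_k$. They proved weak convergence for weakly lower semicontinuous $f,g$ and bounded zero-subgradients. They also noted that convergence is in norm if the space is finite dimensional or the solution set has an interior point.

Norm convergence fails in general. For distance functions, $A=I$ and $\alpha_k=\beta_k\gamma_k=1$, the iteration (1.1) with ordinary subgradients is the method of alternating projections, and Hundal's counterexample [12] applies. Simpler counterexamples were recently given by Bauschke and Tung [4].

There are two established remedies. One changes the algorithm, by regularization [16] or by a Haugazeau-type correction [3]. The other restricts the problem, by symmetry assumptions [1, 6, 14] or by regularity assumptions [2, 8]. For instance, Cegielski, Reich and Zalas [8] obtain norm convergence of CQ-type methods from closedness of the range of $A$ and bounded regularity of the operators and sets. There are also density results for norm convergent nonexpansive iterations [15], but they perturb a mapping towards a retraction onto the solution set, which does not preserve the individual constraints.

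The formulation in [13] suggests a third possibility, since a set has many representations.

*With $C$, $Q$, $A$ and the algorithm (1.1) fixed, can $f$ and $g$ be chosen so that the iterates converge in norm from every starting point?*

We have not found this question in the literature. The freedom it offers is limited: whatever $f$ and $g$ are, each step comes from a half-space containing all of $C$ or all of $Q$. Thus one cannot simply steer the iterates towards the solution set.

In this work we answer the question affirmatively whenever the solution set is separable, which covers every consistent problem in a separable space. Moreover, suitable convex representations exist arbitrarily close, in the uniform sense, to any nonnegative convex ones that are bounded on bounded sets (Theorem 3.7). One choice works for all starting points, all ordinary subgradients and all stepsizes in the usual range, and for any finite number of constraints. No regularity, symmetry, interior point or closed range is assumed. In particular, Hundal's example can be repaired by an arbitrarily small uniform perturbation of the two projections that keeps both fixed point sets (Corollary 4.1). These are existence results, and we claim no rate of convergence. Theorem 4.3 and Remark 4.4 show that, in general, the representations cannot be chosen independently of $A$, and the additive error cannot be replaced by a multiplicative one.

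The proof starts from Bruck's idea [6], for even convex functions, of comparing a trajectory with the reflection of one of its later points. Our sets have no symmetry, so we build an approximate symmetry, modulo the solution set, into the positive sublevel sets of the functions. We then flatten the functions, so that a constraint which is better satisfied than the others produces only negligible steps. Dini's theorem removes the contribution of the solution set.

**Notations.** All Hilbert spaces are real. We write $\rightharpoonup$ for weak convergence, $A^*$ for the adjoint of $A$, $P_Q$ for the metric projection onto $Q$, and $\partial F$ for the subdifferential of a convex function $F$. We put $F_+:=\max\{F,0\}$ and $\{F\le a\}:=\{y:F(y)\le a\}$.

## 2. Reflecting representations and their basic properties

In this section we recall some definitions and construct the functions used in the convergence theorem.

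Following [10], a real function $F$ on a Hilbert space is *zero-convex* if at every point $y$ it has a *zero-subgradient*, that is, a vector $c$ with $F(y)+\langle c,q-y\rangle\le0$ for all $q\in\{F\le0\}$. Subgradients of convex functions are zero-subgradients. Every function whose zero sublevel set is closed and convex is zero-convex [10, Proposition 1(c)].

Suppose that $\{F\le0\}\ne\emptyset$. The *step* of $F$ at $y$ determined by $c$ is $\sigma:=F(y)c/\|c\|^2$ if $F(y)>0$, in which case $c\ne0$, and $\sigma:=0$ otherwise. The definition gives

$$\langle\sigma,y-q\rangle\ge\|\sigma\|^2\qquad\text{for all }q\in\{F\le0\}.\tag{2.1}$$

If $F$ is convex and $c\in\partial F(y)$, we call $\sigma$ a *subgradient step*.

By a *convex representation* of a set $Q$ we mean a nonnegative convex function that is bounded on bounded sets and has zero set $Q$. Nonnegativity costs nothing, because $F$ and $F_+$ have the same steps. A convex function that is bounded on bounded sets is Lipschitz on bounded sets, and its subdifferentials are nonempty and uniformly bounded on bounded sets [2, Proposition 7.8]. It is also weakly lower semicontinuous.

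**Assumption 2.1.** For $i=1,\dots,m$, the operator $A_i:H\to H_i$ is a nonzero bounded linear operator between Hilbert spaces, and $F_i$ is a convex representation of $Q_i\subset H_i$. The set $S:=\bigcap_{i=1}^mA_i^{-1}(Q_i)$ is nonempty and separable.

We keep this assumption throughout the section. Fix $\varepsilon\in(0,1/2]$ and a closed ball $D\subset H$ whose interior contains a point $\bar q\in S$. Translating $H$ by $-\bar q$ and each $H_i$ by $-A_i\bar q$, we may assume that $\bar q=0$. Put

$$h(x):=\max\{F_1(A_1x),\dots,F_m(A_mx),\operatorname{dist}(x,D)\}.$$

Then $h$ is a coercive convex representation of the weakly compact set $S_0:=S\cap D$. Fix $b>0$ such that $\|u\|\le b$ whenever $h(u)\le1$.

**Lemma 2.2.** *There is an even, coercive convex representation $\psi$ of $\{0\}\subset H$ with the following properties.*

(i) *For every $w\in H$ there is $u\in H$ with $h(u)\le\psi(w)$ and $h(u+w)\le\psi(w)$.*

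(ii) *If $h(u)\le1$, then $u=s+v$ for some $s\in S_0$ and some $v$ with $\psi(v)\le h(u)$.*

*Proof.* Define

$$\varphi(w):=\min_{u\in H}\max\{h(u),h(u+w)\}.\tag{2.2}$$

The minimum is attained because $h$ is continuous, convex and coercive. The function $\varphi$ is convex and nonnegative, and the substitution $u\mapsto u-w$ shows that it is even. Moreover, $\|w\|/2-b\le\varphi(w)\le h(w)$.

Let $\{q_n\}$ be dense in the unit ball of the closed linear span of $S$, and put

$$p(x):=\sum_{n=1}^\infty2^{-n}|\langle x,q_n\rangle|,\qquad\delta(u):=\min_{s\in S_0}p(u-s).$$

The seminorm $p$ satisfies $p\le\|\cdot\|$, is weakly sequentially continuous, and vanishes exactly on $S^\perp$. The numbers

$$a_n:=\inf\big(\{1\}\cup\{h(u):\delta(u)\ge1/n\}\big)$$

are positive. Indeed, if $h(u_j)\to0$, then a subsequence of $\{u_j\}$ converges weakly to some $s\in S_0$, and along this subsequence $\delta(u_j)\le p(u_j-s)\to0$.

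Hence the function

$$\theta(t):=\frac1b\sup_{n\ge1}a_n\,(t-1/n)_+\qquad(t\ge0)$$

is convex, nondecreasing and positive for $t>0$, with $\theta(t)\le t/b$. If $h(u)\le1$, then $\delta(u)\le b$, and $a_n\le h(u)$ for every $n$ with $\delta(u)\ge1/n$. Therefore

$$\theta(\delta(u))\le h(u)\qquad\text{whenever }h(u)\le1.\tag{2.3}$$

Set $\psi:=\max\{\varphi,\theta\circ p\}$. This function is even, convex, coercive and bounded on bounded sets, and $\psi(0)=0$. If $\psi(w)=0$, then $w\in(S_0-S_0)\cap S^\perp$, so $w=0$. Property (i) follows from (2.2). For (ii), choose $s\in S_0$ attaining $\delta(u)$. Then $\varphi(u-s)\le\max\{h(s),h(u)\}=h(u)$, and (2.3) completes the proof. □

We now define

$$G_i(y):=\min_{w\in H}\{\psi(w)+F_i(y-A_iw)\},\qquad r_i:=\max\{F_i-\varepsilon,\tfrac12G_i\}.\tag{2.4}$$

The minimum is attained by coercivity of $\psi$. Thus $G_i$ is convex, $0\le G_i\le F_i$, and $G_i$ vanishes exactly on $Q_i$. Taking $w=x$ gives $G_i(A_ix)\le\psi(x)$. It follows that $r_i$ is a convex representation of $Q_i$, with

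$$F_i-\varepsilon\le r_i\le F_i,\qquad r_i=F_i-\varepsilon\ \text{ on }\{F_i\ge2\varepsilon\}.\tag{2.5}$$

The *residual* $R(x):=\max_ir_i(A_ix)$ is a convex representation of $S$. Our key proposition says that, modulo $S_0-S_0$, a fixed multiple of $-x$ has a smaller residual than $x$.

**Proposition 2.3.** *For every $\rho>0$ there is $\Lambda>0$ such that every $x\in H$ with $\|x\|\le\rho$ and $R(x)\le1/2$ can be written as*

$$x=\Lambda(s-s'-z),\qquad s,s'\in S_0,\quad\|z\|\le1,\quad R(z)\le\tfrac13R(x).$$

*Proof.* Choose $\mu\ge m+1$ such that $D$ contains all vectors of norm at most $(\rho+mb)/\mu$. Choose $\kappa\in(0,1/3]$ such that $2b\kappa\le1$ and such that $F_i(A_iz)\le\varepsilon$ for all $i$ whenever $\|z\|\le2b\kappa$. Put $\Lambda:=(\mu+m)/\kappa$.

Let $x$ be as in the statement and put $t:=2R(x)\le1$. Since $G_i(A_ix)\le t$, there is $w_i$ with $\psi(w_i)\le t$ and $F_i(A_i(x-w_i))\le t$. By Lemma 2.2(i), there is $u_i$ with $h(u_i)\le t$ and $h(u_i+w_i)\le t$. The point

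$$u_0:=\frac{x+u_1+\dots+u_m}{\mu}$$

belongs to $D$. For each $i$, the identity

$$\mu u_0=(x-w_i)+(u_i+w_i)+\sum_{1\le l\le m,\ l\ne i}u_l$$

writes $\mu u_0$ as a sum of $m+1$ points of the convex set $\{F_i\circ A_i\le t\}$. This set contains $0$ and $\mu\ge m+1$, so it contains $u_0$. Hence $h(u_0)\le t$.

By Lemma 2.2(ii), for $l=0,\dots,m$ we have $u_l=s_l+v_l$ with $s_l\in S_0$, $\psi(v_l)\le t$ and $\|v_l\|\le2b$. Then $x=\Lambda(s-s'-z)$, where

$$s:=\frac{\mu s_0}{\Lambda},\qquad s':=\frac{s_1+\dots+s_m}{\Lambda},\qquad z:=\frac{v_1+\dots+v_m-\mu v_0}{\Lambda}.$$

Since $S_0$ is convex and contains $0$, we have $s,s'\in S_0$. Also $\|z\|\le2b\kappa\le1$. Since $\psi$ is even and convex with $\psi(0)=0$, we have $\psi(z)\le\kappa t$. By the choice of $\kappa$,

$$r_i(A_iz)=\tfrac12G_i(A_iz)\le\tfrac12\psi(z)\le\kappa R(x)\le\tfrac13R(x)$$

for every $i$. □

It remains to flatten the functions $r_i$. Raising a function to a power greater than one shortens its subgradient steps by a constant factor [5], but we need a much stronger effect. Put $\omega(0):=0$ and

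$$\omega(t):=te^{-1/t}\quad(0<t\le\varepsilon),\qquad\omega(t):=\omega(\varepsilon)+t-\varepsilon\quad(t\ge\varepsilon).$$

Since $0<(1+1/t)e^{-1/t}\le1$, the function $\omega$ is strictly increasing and $1$-Lipschitz. Let $\Phi(0):=0$ and

$$\Phi(t):=\omega(\varepsilon)\exp\int_\varepsilon^t\frac{d\tau}{\omega(\tau)}\qquad(t>0).$$

As $\omega(\tau)\le\tau$, the function $\Phi$ is continuous at $0$. On $(0,\infty)$ its derivative $\Phi'=\Phi/\omega$ is positive and continuous, and $(\ln\Phi')'=(1-\omega')/\omega\ge0$ for $t\ne\varepsilon$. Thus $\Phi$ is convex and increasing. On $[\varepsilon,\infty)$ we have $\Phi=\omega$, so $\Phi'\le1$ on $(0,\infty)$ and $t-\varepsilon\le\Phi(t)\le t$ for all $t\ge0$.

We call the functions

$$f_i:=\Phi\circ r_i\qquad(i=1,\dots,m)\tag{2.6}$$

the *reflecting representations*.

**Proposition 2.4.** *The following statements hold for each $i$.*

(i) *$f_i$ is a convex representation of $Q_i$, and $F_i-2\varepsilon\le f_i\le F_i$. On $\{F_i\ge2\varepsilon\}$ we have $f_i=F_i-2\varepsilon+\omega(\varepsilon)$.*

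(ii) *For every bounded set $Y\subset H_i$ there is $L$ such that $\omega(r_i(y))\le L\|\sigma\|$ for every subgradient step $\sigma$ of $f_i$ at a point $y\in Y$.*

(iii) *If $0<\tau\le\varepsilon$ and $r_i(v)\le\tau$, then every subgradient step $\sigma$ of $f_i$ at any $y\in H_i$ satisfies*

$$\langle\sigma,y-v\rangle\ge-\|y\|\,\|y-v\|\,e^{-1/\tau}.$$

*Proof.* Statement (i) follows from (2.5) and the properties of $\Phi$. For (ii) and (iii) we may assume that $r:=r_i(y)>0$, since otherwise $\sigma=0$. The directional derivatives of $f_i$ at $y$ are those of $r_i$ multiplied by $\Phi'(r)>0$, so $\partial f_i(y)=\Phi'(r)\partial r_i(y)$. Hence

$$\sigma=\omega(r)\frac{\xi}{\|\xi\|^2}\qquad\text{for some }\xi\in\partial r_i(y).$$

Statement (ii) follows because $\partial r_i$ is bounded on $Y$.

For (iii), suppose first that $r\ge\tau$. Then $\langle\xi,y-v\rangle\ge r-r_i(v)\ge0$. If instead $r<\tau$, then $r=r_i(y)-r_i(0)\le\|\xi\|\|y\|$, and so

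$$\|\sigma\|=\frac{\omega(r)}{\|\xi\|}\le\|y\|e^{-1/r}\le\|y\|e^{-1/\tau}.$$

The required inequality holds in both cases. □

## 3. Problem formulation and norm convergence

In this section we state the problem for finitely many constraints, together with an algorithm that contains (1.1). We then prove the main theorem.

**Problem 3.1.** Let $A_i:H\to H_i$ be nonzero bounded linear operators and let $Q_i\subset H_i$ be closed convex sets, $i=1,\dots,m$. Find a point of $S=\bigcap_{i=1}^mA_i^{-1}(Q_i)$.

We always assume that $S\ne\emptyset$. Given zero-convex functions $f_i$ with $Q_i=\{f_i\le0\}$, we consider the following method.

**Algorithm 3.2. Initialization:** Choose $x_1\in H$, nonempty sets $I_k\subset\{1,\dots,m\}$ and stepsizes $\lambda_{i,k}>0$ for $i\in I_k$, $k\ge1$.

**Iterative step:** For each $i\in I_k$, take a step $\sigma_{i,k}$ of $f_i$ at $A_ix_k$, and set

$$x_{k+1}:=x_k-\sum_{i\in I_k}\lambda_{i,k}A_i^*\sigma_{i,k}.$$

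**Condition 3.3.** There are $\eta>0$ and $N\in\mathbb N$ such that, for all $k\ge1$,

(I) $\lambda_{i,k}\ge\eta$ for $i\in I_k$, and $\sum_{i\in I_k}\lambda_{i,k}\|A_i\|^2\le2-\eta$;

(II) $I_k\cup\dots\cup I_{k+N}=\{1,\dots,m\}$.

**Remark 3.4.** Take $m=2$, $A_1=I$ and $A_2=A$, and let the index sets alternate between $\{2\}$ and $\{1\}$, with stepsizes $\beta_k\gamma_k$ and $\alpha_k$. Algorithm 3.2 then produces the sequence $x_1,y_1,x_2,y_2,\dots$ of (1.1). Condition 3.3 says that $\alpha_k$ and $\beta_k\gamma_k\|A\|^2$ stay in a compact subset of $(0,2)$, which follows from [13, Condition 3.4]. The simultaneous method [13, (4.4)] and the cutter iteration [13, (4.5)] are also special cases.

We begin with the usual Fejér inequality. Write $E_k:=\sum_{i\in I_k}\lambda_{i,k}\|\sigma_{i,k}\|^2$.

**Lemma 3.5.** *Under Condition 3.3, every sequence generated by Algorithm 3.2 satisfies*

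$$\|x_{k+1}-x_k\|^2\le2E_k,\qquad\|x_{k+1}-q\|^2\le\|x_k-q\|^2-\eta E_k\quad(q\in S).$$

*In particular, $\sum_kE_k<\infty$.*

*Proof.* The Cauchy–Schwarz inequality and (I) give $\|x_{k+1}-x_k\|^2\le(2-\eta)E_k$. By (2.1), $\langle x_k-x_{k+1},x_k-q\rangle\ge E_k$. Expanding $\|x_{k+1}-q\|^2$ proves the claim. □

The algorithm commutes with the translation made in Section 2, so under Assumption 2.1 we keep the normalization and notation of that section.

**Lemma 3.6.** *Let Assumption 2.1 and Condition 3.3 hold, and let $\{x_k\}$ be generated by Algorithm 3.2 with subgradient steps of the functions (2.6). Then*

(i) $\sum_k\omega(R(x_k))^2<\infty$, *and* $x_k\rightharpoonup x^*$ *for some* $x^*\in S$;

(ii) $\nu_k:=\sup_{s\in S_0}|\langle x_k-x^*,s\rangle|\to0$.

*Proof.* (i) By Lemma 3.5, $\|x_k\|\le\|x_1\|$. Given $i$ and $k$, choose $j\in\{k,\dots,k+N\}$ with $i\in I_j$. The function $\omega\circ r_i\circ A_i$ is Lipschitz on bounded sets. By Proposition 2.4(ii) and Lemma 3.5, there are therefore constants $L,L',L''$, independent of $i$ and $k$, such that

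$$\omega(r_i(A_ix_k))\le L\|\sigma_{i,j}\|+L'\|x_k-x_j\|\le L''\sum_{l=k}^{k+N}E_l^{1/2}.$$

This proves the summability, and hence $R(x_k)\to0$. As $R$ is weakly lower semicontinuous, all weak cluster points of $\{x_k\}$ lie in $S$. A sequence with this property that is Fejér monotone with respect to $S$ converges weakly to a point of $S$ [2, Theorem 2.16].

(ii) Let $\ell:=\lim_k\|x_k\|^2$. The functions

$$s\mapsto\|x_k-s\|^2-\|s\|^2=\|x_k\|^2-2\langle x_k,s\rangle$$

are weakly continuous on the weakly compact set $S_0$. By Lemma 3.5 they decrease pointwise, and their limit $s\mapsto\ell-2\langle x^*,s\rangle$ is weakly continuous. By Dini's theorem the convergence is uniform, which gives (ii). □

We can now state the main result.

**Theorem 3.7.** *Let Assumption 2.1 hold and let $0<\varepsilon\le1/2$. There are convex representations $f_i$ of $Q_i$ with*

$$F_i-2\varepsilon\le f_i\le F_i\quad\text{on }H_i\qquad(i=1,\dots,m)$$

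*such that every sequence generated by Algorithm 3.2 with subgradient steps of these functions, from any starting point and under Condition 3.3, converges in norm to a point of $S$.*

*Proof.* We take the functions (2.6), which satisfy the stated bounds by Proposition 2.4(i). Let $x^*$, $\nu_k$ and $\ell$ be as in Lemma 3.6 and its proof, and put $t_k:=R(x_k)$.

If some $t_k$ is zero, then $x_k\in S$ and the sequence is constant from then on. Otherwise, after discarding finitely many terms, we may assume that $0<t_k\le\varepsilon$ for all $k$. Since $e^{-1/t}\le t^2$ for $t>0$, Lemma 3.6(i) yields

$$\sum_ke^{-3/t_k}\le\sum_k\omega(t_k)^2<\infty.\tag{3.1}$$

As in the analysis of the Landweber iteration in [11], we use indices of smallest residual. The set

$$\mathcal N:=\{n:\ t_n\le t_k\text{ for all }k\le n\}$$

is infinite, because $t_k>0$ and $t_k\to0$. Put $\rho:=\|x_1\|$. By Proposition 2.3, there is $\Lambda>0$ such that, for every $n\in\mathcal N$,

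$$x_n=\Lambda(s_n-s_n'-z_n),\qquad s_n,s_n'\in S_0,\quad\|z_n\|\le1,\quad R(z_n)\le t_n/3.\tag{3.2}$$

Let $n\in\mathcal N$ and $k\le n$. Then $r_i(A_iz_n)\le t_k/3$ for every $i$. Proposition 2.4(iii) with $\tau=t_k/3$, together with Condition 3.3(I), gives

$$\langle x_k-x_{k+1},x_k-z_n\rangle=\sum_{i\in I_k}\lambda_{i,k}\langle\sigma_{i,k},A_ix_k-A_iz_n\rangle\ge-2\rho(\rho+1)e^{-3/t_k}.$$

Equivalently, $\langle x_k-x_{k+1},z_n\rangle\le\zeta_k$, where

$$\zeta_k:=\tfrac12\big(\|x_k\|^2-\|x_{k+1}\|^2+\|x_k-x_{k+1}\|^2\big)+2\rho(\rho+1)e^{-3/t_k}.$$

The numbers $\zeta_k$ do not depend on $n$. They are nonnegative and summable, by Lemma 3.5 and (3.1). Summing over $k=l,\dots,n-1$, we obtain

$$\langle x_l-x_n,z_n\rangle\le\sum_{k\ge l}\zeta_k\qquad(l<n,\ n\in\mathcal N).$$

Combining this with (3.2), we find that

$$\begin{aligned}
\|x_n\|^2-\langle x_l,x_n\rangle&=\Lambda\langle x_n-x_l,s_n-s_n'\rangle+\Lambda\langle x_l-x_n,z_n\rangle\\
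&\le2\Lambda(\nu_n+\nu_l)+\Lambda\sum_{k\ge l}\zeta_k.
\end{aligned}$$

Let first $n\to\infty$ in $\mathcal N$, and then $l\to\infty$. By Lemma 3.6, this gives $\ell\le\|x^*\|^2$. Since $\lim_k\|x_k-x^*\|^2=\ell-\|x^*\|^2$, the sequence converges to $x^*$ in norm. □

**Remark 3.8.** (i) If the solution is unique, then $p=0$ and $\psi=\varphi$, and $H$ may be any Hilbert space. Formulas (2.2), (2.4) and (2.6) then express $f_i$ in terms of the data, $\varepsilon$, and any ball containing the solution in its interior. The solution itself is not needed.

(ii) Evaluating $f_i$ requires convex minimization, and its steps near $Q_i$ are very short. We therefore make no claim about numerical efficiency.

(iii) Separability of $S$ is used only to define the seminorm $p$. We do not know whether it can be omitted.

## 4. Some related results

In this section we apply Theorem 3.7 to metric projections and to zero-convex functions, and then show two limits on what a change of representation can achieve.

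4.1. **Perturbations of projections and of zero-convex functions.** Recall that an operator $T$ with a fixed point is a *cutter* if $\langle y-Ty,q-Ty\rangle\le0$ for all $y$ and all $q\in\operatorname{Fix}T$.

**Corollary 4.1.** *Suppose that the solution set of (SFP) is nonempty and separable, and let $0<\varepsilon\le1/2$. There are cutters $T_1$ and $T_2$, which are subgradient projections of convex functions, with*

$$\operatorname{Fix}T_1=C,\quad\operatorname{Fix}T_2=Q,\quad\sup_x\|T_1x-P_Cx\|\le2\varepsilon,\quad\sup_y\|T_2y-P_Qy\|\le2\varepsilon,$$

*such that the iteration $x_{k+1}=T_1\big(x_k+\gamma_kA^*(T_2-I)Ax_k\big)$ converges in norm to a solution for every $x_1$, provided that $0<\inf_k\gamma_k\le\sup_k\gamma_k<2/\|A\|^2$.*

*Proof.* Take $A_1=I$, $A_2=A$, $Q_1=C$, $Q_2=Q$ and $F_i=\operatorname{dist}(\cdot,Q_i)$. Put $T_iy:=y-\sigma$, where $\sigma$ is a subgradient step at $y$ of the function $f_i$ in (2.6). By (2.1), $T_i$ is a cutter with fixed point set $Q_i$. Convergence follows from Theorem 3.7 and Remark 3.4.

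If $F_i(y)\le2\varepsilon$, then (2.1) gives $\|T_iy-P_{Q_i}y\|\le\|y-P_{Q_i}y\|\le2\varepsilon$. If $F_i(y)>2\varepsilon$, then $f_i=F_i-2\varepsilon+\omega(\varepsilon)$ near $y$, and so $\|T_iy-P_{Q_i}y\|=2\varepsilon-\omega(\varepsilon)$. □

In the zero-convex setting of [13], it suffices to alter the functions where they are small and positive.

**Corollary 4.2.** *In Problem 3.1, let $S$ be separable and let $Q_i=\{g_i\le0\}$, where the $g_i$ are weakly lower semicontinuous and zero-convex. Let $\varepsilon>0$ and $Z_i:=\{0<g_i\le\varepsilon\}$. There are weakly lower semicontinuous zero-convex functions $\tilde g_i$, equal to $g_i$ outside $Z_i$ and with $\{\tilde g_i\le0\}=Q_i$, and selections of their zero-subgradients on $Z_i$, bounded on bounded sets, with the following property. Under Condition 3.3, every sequence generated by Algorithm 3.2 for the $\tilde g_i$, using these selections on $Z_i$ and bounded sequences of zero-subgradients elsewhere, converges in norm to a point of $S$.*

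*Proof.* Apply Theorem 3.7 to the distance functions of the sets $Q_i$ to obtain $f_i$. Put $\tilde g_i:=\min\{f_i,\varepsilon\}$ on $Z_i$ and $\tilde g_i:=g_i$ elsewhere. The set $\{\tilde g_i\le a\}$ equals $\{g_i\le\varepsilon\}\cap\{f_i\le a\}$ if $0\le a<\varepsilon$, and equals $\{g_i\le a\}$ otherwise. Hence $\tilde g_i$ is weakly lower semicontinuous, has zero sublevel set $Q_i$, and is zero-convex.

At $y\in Z_i$, select the zero-subgradient $(\tilde g_i(y)/f_i(y))\,c$ with $c\in\partial f_i(y)$. Its norm is at most $\|c\|$, and it determines a subgradient step of $f_i$.

If the zero-subgradients used elsewhere are bounded by $M$, then every step taken at a point of $\{g_i>\varepsilon\}$ has norm at least $\varepsilon/M$. By Lemma 3.5 there are only finitely many such steps. Theorem 3.7 therefore applies to a tail of the sequence. □

4.2. **Dependence on the operator.** The function $f_i$ in (2.6) depends on the whole problem, not only on $Q_i$. Dependence on the operator is unavoidable even when $C$ is the whole space. The proof uses the chain of quarter circles from Hundal's construction [12].

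**Theorem 4.3.** *Let $Q$ be the nonpositive cone of $\ell^2$, and let $g:\ell^2\to\mathbb R$ be any weakly lower semicontinuous function with $\{g\le0\}=Q$. There is a compact operator $A$ on $\ell^2$, with $\|A\|\le1$ and $A^{-1}(Q)=\{0\}$, such that for every $M\ge1$ there is a unit vector $\bar z$ with the following property. Suppose that*

$$\|x_1-\bar z\|\le\tfrac14,\qquad x_{k+1}=x_k-\lambda_kA^*\sigma_k,\qquad\lambda_k\ge\frac1M,\qquad\lambda_k\|A\|^2\le2-\frac1M,$$

*where $\sigma_k$ is a step of $g$ at $Ax_k$ determined by a zero-subgradient of norm at most $M$. Then $x_k\rightharpoonup0$, but $\|x_k\|\ge1/2$ for all $k$.*

*Proof.* Let $\{e_n\}$ be the standard basis, and put

$$\Gamma(n+a):=\cos(\pi a/2)\,e_n+\sin(\pi a/2)\,e_{n+1}\qquad(n\ge1,\ 0\le a\le1).$$

Let $z_1:=0$. Let $z_2,z_3,\dots$ be the points $\Gamma(n+l2^{-n})$, where $n\ge1$ and $0\le l<2^n$ are integers, in increasing order of the parameter. Put $u_j:=z_j-z_{j+1}$. Clearly $z_j\rightharpoonup0$.

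For $t'=n+a$, the product $\langle\Gamma(t),\Gamma(t')\rangle$ vanishes for $t\le n-1$, is nondecreasing for $n-1\le t\le n$, and equals $\cos(\pi(t'-t)/2)$ for $n\le t\le t'$. It is thus nonnegative and nondecreasing on $[1,t']$, and so

$$\langle u_i,z_j\rangle\le0\qquad(i<j).\tag{4.1}$$

The $2^n$ chords $u_j$ of the $n$th arc have norm at most $2^{1-n}$. Consecutive chords differ in norm by at most $4^{1-n}$ within this arc, and by at most $2^{2-n}$ at its junction with the next arc. Therefore

$$V:=\sum_j\|u_j\|^2\in[1,\infty),\qquad\sum_j\|u_{j+1}-u_j\|<\infty.$$

Put $a_1:=V^{-1/2}$. Given $a_j\in(0,1]$, the set

$$Y_j:=\{y:\ \|y\|\le2,\ \langle y,e_j\rangle\ge2^{-j}a_j\}$$

is nonempty, weakly compact and disjoint from $Q$. Hence $c_j:=\min_{Y_j}g>0$, and we put $a_{j+1}:=\min\{a_j,2^{-j}c_j\}$. Define

$$Ax:=\sum_ja_j\langle u_j,x\rangle e_j.$$

This is a nonzero Hilbert–Schmidt operator with $\|A\|\le1$. If $Ax\in Q$, then the sequence $\langle z_j,x\rangle$ is nondecreasing, starts at $0$ and tends to $0$. It therefore vanishes, and so $x=0$. Moreover, (4.1) gives

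$$\operatorname{dist}(Az_{j+1},Q)^2\le\sum_{i>j}a_i^2\|u_i\|^2\le4^{-j}Vc_j^2.\tag{4.2}$$

Fix $M\ge1$, put $K:=8M^5V/\|A\|^2$, and choose $J\ge1$ such that

$$\sum_{j\ge J}\big(4^{-j}K+2^{1-j}+4\|u_{j+1}-u_j\|\big)\le\tfrac18.\tag{4.3}$$

Let $\bar z:=z_{J+1}$, and let $\{x_k\}$ be as in the statement. For any $z\in\ell^2$, inequality (2.1) with $q=P_QAz$ yields

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\lambda_k\Big(\frac{\|\sigma_k\|^2}{M}-2\|\sigma_k\|\operatorname{dist}(Az,Q)\Big).\tag{4.4}$$

Take first $z=0$. Then $\|x_k\|$ is nonincreasing and at most $2$. Since $\|\sigma_k\|\ge g_+(Ax_k)/M$, we also get $\sum_kg_+(Ax_k)^2\le4M^4$. By weak lower semicontinuity, every weak cluster point of $\{x_k\}$ lies in $A^{-1}(Q)$, so $x_k\rightharpoonup0$. Furthermore, at most $4M^4/c_j^2$ indices $k$ satisfy $\langle u_j,x_k\rangle>2^{-j}$, because $Ax_k\in Y_j$ for each of them.

We can therefore put $k_J:=1$ and, for $j\ge J$, let $k_{j+1}$ be the least $k\ge k_j$ with $\langle u_j,x_k\rangle\le2^{-j}$. Then $k_{j+1}-k_j\le4M^4/c_j^2$. By (4.4) and (4.2), a single iteration increases the squared distance to $z_{j+1}$ by at most

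$$\lambda_kM\operatorname{dist}(Az_{j+1},Q)^2\le\frac{2M}{\|A\|^2}\,4^{-j}Vc_j^2.$$

Writing $\Delta_j:=\|x_{k_j}-z_{j+1}\|^2$ and using $\|z_{j+1}\|=\|z_{j+2}\|=1$, we obtain

$$\begin{aligned}
\Delta_{j+1}&=\|x_{k_{j+1}}-z_{j+1}\|^2+2\langle u_{j+1},x_{k_{j+1}}\rangle\\
&\le\Delta_j+4^{-j}K+2^{1-j}+4\|u_{j+1}-u_j\|.
\end{aligned}$$

By (4.3), $\Delta_j\le\frac1{16}+\frac18<\frac14$, and hence $\langle x_{k_j},z_{j+1}\rangle\ge1/2$ for all $j\ge J$. As $z_j\rightharpoonup0$, this forces $k_j\to\infty$. Since $\|x_k\|$ is nonincreasing, we conclude that $\|x_k\|\ge1/2$ for all $k$. □

**Remark 4.4.** The bound $f_i\ge F_i-2\varepsilon$ in Theorem 3.7 cannot in general be replaced by $f_i\ge cF_i$ with some $c>0$, even if $c$ may depend on the problem. Indeed, take the operator $A$ of Theorem 4.3 for $g=\operatorname{dist}(\cdot,Q)$, and let $f\ge cg$ be a convex representation of $Q$. If $y\notin Q$ and $\xi\in\partial f(y)$, then $(g(y)/f(y))\,\xi$ is a zero-subgradient of $g$ that determines the same step. Its norm is at most $\|\xi\|/c$, which is bounded for $\|y\|\le2$. By Theorem 4.3 with $M$ large, the subgradient steps of $f$ fail to give norm convergence on a whole ball of starting points.
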